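# Fixed multipliers under vector quasiconcavity: sharp bounds on the corank

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study fixed multipliers at a local Pareto point, assuming that the vector of the objectives and binding constraints is $C^2$ and quasiconcave near the point with respect to the Pareto cone, not necessarily componentwise. On the kernel of the Jacobian, every Fritz John multiplier satisfies the second order necessary condition if the corank is at most 2, and some multiplier does if the corank is at most 4. Without concavity the corresponding bounds are 1 and 2. Cubic examples show that the new bounds are exact. In the same class we consider the least corank at which every multiplier can have at least $k-1$ eigenvalues of the wrong sign on a $k$-dimensional subspace of the kernel, $k\ge2$. It lies between $2k-6\log_2k$ and $2k+1$. For even $k$, it equals $2k+1$ if and only if $k$ is a power of two.

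**Keywords** Vector optimization, generalized concavity, second order regularity, nonsingular bilinear maps.

**AMS Math. Subj. Class.** 90C29, 90C46, 90C26, 57R42.

## 1 Introduction

The multiplier in a second order necessary condition generally depends on the critical direction, as Ben-Tal showed in [6]. For multiobjective problems, R. Cambini [8] distinguished *weak* regularity conditions, under which some multiplier works for all directions, from *strong* ones, under which every multiplier does. A. Cambini and Martein [7] use these conditions to obtain fixed multipliers, while they use vector generalized concavity only for first order sufficiency. We ask how much that concavity can add to the second order theory.

Let $c$ be the number of objectives and binding constraints minus the rank of their Jacobian. The condition $c=1$ is a strong regularity condition [7, Theorem 6.2]. For $c\le2$, Yuan's lemma [18] gives a fixed multiplier on the kernel of the Jacobian, as Baccari and Trad [3] showed for scalar problems. For $c=3$ there may be none [5, 6]. More recent positive results for scalar problems restrict the rank at nearby points [1, 5, 14].

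A quasiconcave map with two components is componentwise quasiconcave [9], and then every multiplier works. With three or more components this argument is unavailable, and we know of no earlier result on fixed multipliers for this class.

We prove that quasiconcavity raises the two bounds on the kernel from 1 and 2 to exactly 2 and 4. The reason is topological. If fixed multipliers fail, the terms of higher order must keep opposite points incomparable, and a theorem of Hopf limits the dimensions in which this is possible. Obstructions of the same kind are used to count quadratic measurements in phase retrieval [17].

Section 3 develops the obstruction. Section 4 derives the exact bounds, on the kernel and on the whole critical cone. Section 5 gives lower bounds and constructions for the worst possible failure on subspaces of any dimension. Section 6 modifies these constructions so that almost every point is dominated.

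## 2 Preliminaries

Inequalities between vectors are componentwise, $e=(1,\dots,1)^T$, and $S(E)$ is the unit sphere of a Euclidean space $E$. We deal with the problem

$$P^*:\quad \max F(x),\qquad x\in X,\quad G(x)\ge0,$$

where $X\subseteq\mathbb R^n$ is open and convex, and $F:X\to\mathbb R^s$, $G:X\to\mathbb R^m$ are of class $C^2$. The unconstrained case $m=0$ is allowed. Fix $x_0$ with $G(x_0)=0$ and set:

- $H=(F,G)$, $p=s+m$, $A=H'(x_0)$ and $B=H''(x_0)$, a symmetric bilinear map into $\mathbb R^p$;
- $L=\operatorname{Im}A$, $V=\operatorname{Ker}A$ and $c=p-\dim L$, the *corank*;
- $D=\{d:Ad\ge0\}$, the *critical cone*;
- $\Lambda=\{\lambda\in\mathbb R^p_+\setminus\{0\}:\lambda^TA=0\}$, the set of *multipliers*, and $B_\lambda=\lambda^TB$.

We assume throughout that $\Lambda\ne\emptyset$. This holds at every local Pareto point [7, Theorem 5.1].

**Definition 2.1** $H$ is *quasiconcave* if, for all $x,y\in X$,

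$$H(y)\ge H(x)\ \Rightarrow\ H(x+t(y-x))\ge H(x)\quad\forall t\in[0,1].$$

It is *pseudoconcave* if $H(y)\ge H(x)$ and $H(y)\neq H(x)$ imply $H'(x)(y-x)>0$.

These are Definitions 2.1 and 2.3 of [7], required at every point of $X$. If $F$ and $G$ are quasiconcave, so is $H$. The only consequence of quasiconcavity that we use is

$$H(y)\ge H(x)\ \Rightarrow\ H'(x)(y-x)\ge0. \tag{2.1}$$

**Definition 2.2** A multiplier $\lambda$ is *fixed on* a set $E$ if $B_\lambda(d,d)\le0$ for all $d\in E$. The multipliers *fail completely on* a subspace $E$ of dimension $k\ge2$ if, for every $\lambda\in\Lambda$, the restriction of $B_\lambda$ to $E$ has at least $k-1$ positive eigenvalues.

**Remark 2.1** The set $D(x_0)$ of critical directions used in [7] is contained in $D$, and equals $D\setminus\{0\}$ when $m=0$. Weak (strong) regularity amounts to some (every) multiplier being fixed on $D(x_0)$. If some multiplier is strictly positive, then $D=V$.

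We need four known results. The first is the usual separation theorem.

**Theorem 2.1** *Let $M\subseteq\mathbb R^p$ be a nonempty convex cone. Either $M+L$ contains a vector $a>0$, or some $\lambda\in\Lambda$ satisfies $\lambda^Ty\le0$ for all $y\in M$.*

**Theorem 2.2** (Barvinok [4], Pataki [16]) *If $c$ linear equations have a positive semidefinite matrix solution, they have such a solution of rank $r$ with $r(r+1)/2\le c$.*

**Theorem 2.3** (Hopf [13]) *Let $f:S(\mathbb R^a)\times S(\mathbb R^b)\to\mathbb R^N\setminus\{0\}$ be continuous and odd in each variable. Then $\binom Ni$ is even whenever $0\le i\le N$, $i<a$ and $N-i<b$.*

**Theorem 2.4** (Davis [10]) *Let $\nu(j)$ be the number of ones in the binary expansion of $j\ge1$. The projective space $\mathbb{RP}^{2(j+\nu(j)-1)}$ has no immersion in $\mathbb R^{4j-2\nu(j)}$.*

We also recall that, by Lucas' theorem,

$$\binom{2k-1}{k-1}\text{ is odd}\iff k\text{ is a power of two}. \tag{2.2}$$

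## 3 Quasiconcavity and second derivatives: the general obstruction

The directions along which some multiplier has the wrong sign form the open set

$$\Omega=\{d\in\mathbb R^n: B_\mu(d,d)>0\text{ for some }\mu\in\Lambda\}.$$

It is invariant under multiplication by nonzero scalars. Along such a direction, nearly opposite points cannot be comparable.

**Lemma 3.1** *Let $H$ be quasiconcave and $d\in\Omega$. There are no sequences $t_j\to0^+$ and $x_j^\pm=x_0\pm t_jd+o(t_j)$ with $H(x_j^+)\ge H(x_j^-)$.*

**Proof** For such sequences and any $\mu\in\Lambda$, (2.1) and $\mu^TA=0$ give

$$0\le\mu^TH'(x_j^-)(x_j^+-x_j^-)=-2t_j^2B_\mu(d,d)+o(t_j^2).$$

Hence $d\notin\Omega$. □

**Theorem 3.1** *Let $H$ be quasiconcave and $d\in(D\cup-D)\cap\Omega$. Then there is $\lambda_d\in\Lambda$ such that $B_{\lambda_d}(d,v)=0$ for all $v\in\mathbb R^n$.*

**Proof** We may assume $d\in D$. If no such multiplier exists, Theorem 2.1 applied to the subspace $B(d,\mathbb R^n)$ gives $v,w$ with $B(d,v)+Aw>0$. For $\theta\in[0,1]$ put $x^\pm=x_0+t\theta v\pm(td+t^2\theta w)$. Taylor's formula yields

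$$H(x^+)-H(x^-)=2tAd+2t^2\theta\,\big(B(d,v)+Aw\big)+r(t,\theta),$$

where $\|r(t,\theta)\|\le t^2\epsilon(t)$ for all $\theta\in[0,1]$, and $0<\epsilon(t)\to0$ as $t\to0^+$. Choose $\theta=\sqrt{\epsilon(t)}$. Then $x^\pm=x_0\pm td+o(t)$ and $H(x^+)\ge H(x^-)$ for small $t>0$, against Lemma 3.1. □

Since $\Lambda\neq\emptyset$, we have $e\notin L$, so $\mathbb R^p/(L+\mathbb Re)$ has dimension $c-1$. A bar will denote the class of a vector in this quotient. For $d$ as in Theorem 3.1, multiplication by $\lambda_d^T$ shows that

$$\bar B(d,v)=0\iff B(d,v)\in L. \tag{3.1}$$

In particular $\bar B(d,d)\ne0$, because $d\in\Omega$.

The next theorem is the main tool. Its proof extracts one further independent direction from the Taylor remainder of $H$.

**Theorem 3.2** *Let $H$ be quasiconcave. Let $\{0\}\ne E\subseteq V$ and $U\subseteq\mathbb R^n$ be subspaces such that every nonzero $d\in E$ belongs to $\Omega$ and has $\bar B(d,\cdot)$ injective on $U$. Then:*

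*i) $c\ge\dim U+2$;*

*ii) if $\dim E=\dim U=k$ is a power of two, then $c\ge2k+1$.*

**Proof** For $d\in S(E)$, $\zeta=(v,w,\tau)\in U\times V^\perp\times\mathbb R$ and small $t>0$, put

$$x^\pm=x_0+tv\pm(td+t^2w),\qquad \Phi_t(d,\zeta)=\frac{H(x^+)-H(x^-)}{2t^2}-\tau e,$$

$$T_d\zeta=B(d,v)+Aw-\tau e.$$

By assumption $T_d$ is injective. Its left inverse $T_d^+=(T_d^TT_d)^{-1}T_d^T$ is therefore continuous in $d$.

Since $Ad=0$, we have $\Phi_t(d,0)\to0$ as $t\to0^+$. Moreover

$$\partial_v\Phi_t=\frac{H'(x^+)-H'(x^-)}{2t}\to B(d,\cdot),\qquad \partial_w\Phi_t=\frac{H'(x^+)+H'(x^-)}2\to A.$$

All three limits are uniform for $d\in S(E)$ and $\|\zeta\|\le1$. Thus, for small $t$, the map $\zeta\mapsto\zeta-T_d^+\Phi_t(d,\zeta)$ sends the closed unit ball into itself and is a contraction with constant $1/2$. Its fixed point $\zeta_t(d)$ is continuous in $d$ and tends to $0$ uniformly as $t\to0^+$. It is the only point of the ball at which $\Phi_t(d,\zeta)$ is orthogonal to

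$$\operatorname{Im}T_d=B(d,U)+L+\mathbb Re.$$

This subspace is the same for $d$ and $-d$, and

$$\Phi_t(-d,v,-w,-\tau)=-\Phi_t(d,v,w,\tau).$$

By uniqueness, $\zeta_t(d)=(v,w,\tau)$ implies $\zeta_t(-d)=(v,-w,-\tau)$. Hence the continuous map $\psi_t(d)=\Phi_t(d,\zeta_t(d))$ is odd.

Suppose that $\psi_{t_j}(d_j)=0$ along a sequence $t_j\to0^+$. Then $H(x_j^+)-H(x_j^-)=2t_j^2\tau_je$. Changing the sign of $d_j$ if necessary, we may assume $\tau_j\ge0$. Along a subsequence $d_j\to d\in S(E)\subseteq\Omega$. Since $\zeta_{t_j}(d_j)\to0$, this contradicts Lemma 3.1.

We can therefore fix $t$ so that $\psi_t$ has no zero. Then $\psi_t(d)\notin\operatorname{Im}T_d$ for every $d$, and so

$$f(d;v,\sigma)=\bar B(d,v)+\sigma\bar\psi_t(d)$$

does not vanish on $S(E)\times S(U\times\mathbb R)$. This map is odd in $d$ and linear in $(v,\sigma)$, and its target has dimension $c-1$. Injectivity in $(v,\sigma)$ gives i).

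In case ii), if $c\le2k$ we can regard $f$ as a map into $\mathbb R^{2k-1}\setminus\{0\}$. Theorem 2.3 with $a=k$, $b=k+1$, $i=k-1$ then contradicts (2.2). □

Complete failure supplies the nondegeneracy required in Theorem 3.2.

**Lemma 3.2** *Let $H$ be quasiconcave and let the multipliers fail completely on a subspace $E\subseteq D\cup-D$. Then $E\setminus\{0\}\subseteq\Omega$, and $\bar B(d,v)\ne0$ for all nonzero $d,v\in E$.*

**Proof** The set $E\cap\Omega$ is nonempty. For $d$ in this set, the restriction of $B_{\lambda_d}$ to $E$ has $d$ in its kernel and has $\dim E-1$ positive eigenvalues. It is therefore positive on $E\setminus\mathbb Rd$. This proves the first claim.

Suppose that $\bar B(d,v)=0$ for nonzero $d,v\in E$. Then $v\notin\mathbb Rd$, and $B(d,v)\in L$ by (3.1). With $\lambda=\lambda_{d+v}$ we get $0=B_\lambda(d+v,d)=B_\lambda(d,d)>0$, a contradiction. □

## 4 Second order regularity for problems of small corank

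We first show that, in any corank, a multiplier of the wrong sign forces another multiplier to have a Hessian of small rank. The maximal rank argument is that of Flanders [11].

**Theorem 4.1** *Let $H$ be quasiconcave and suppose that some multiplier is not fixed on $V$. Then $c\ge3$, and for some $\lambda\in\Lambda$ the restriction of $B_\lambda$ to $V$ has rank at most $c-3$.*

**Proof** For $d\in V\cap\Omega$, the map $B(d,\cdot):V\to\mathbb R^p/L$ has the same kernel as $\bar B(d,\cdot)|_V$, by (3.1). Choose $d\in V\cap\Omega$ so that its rank $\rho$ is maximal. Let $V_0$ be its kernel and $U$ a complement of $V_0$ in $V$. Since $d\notin V_0$, we have $\rho\ge1$. Theorem 3.2 i) with $E=\mathbb Rd$ gives $c\ge\rho+2\ge3$.

Let $\lambda=\lambda_d$, $v\in V_0$ and $y\in V$, and suppose that $B_\lambda(y,v)\ne0$. Then $B(y,v)\notin B(d,U)+L$. Since $B(d+\epsilon y,v/\epsilon)=B(y,v)$ modulo $L$, the map associated with $d+\epsilon y\in V\cap\Omega$ has rank greater than $\rho$ for small $\epsilon\ne0$. This contradicts the choice of $d$.

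The kernel of $B_\lambda|_V$ therefore contains $V_0\oplus\mathbb Rd$, and its rank is at most $\rho-1\le c-3$. □

**Lemma 4.1** *Let $H$ be quasiconcave and $c\le5$. If no multiplier is fixed on a subspace $Y\subseteq D\cup-D$, then the multipliers fail completely on some plane $E\subseteq Y$.*

**Proof** By Theorem 2.1 there are $a>0$ and finitely many $d_i\in Y$ with $\sum_iB(d_i,d_i)\in a+L$. This relation is a system of $c$ linear equations in the positive semidefinite operator $\sum_id_id_i^T$ on $Y$. By Theorem 2.2, two vectors $d_1,d_2$ suffice. Hence

$$B_\lambda(d_1,d_1)+B_\lambda(d_2,d_2)>0\qquad\forall\lambda\in\Lambda.$$

If $d_1,d_2$ were multiples of one vector $d\in Y$, all the numbers $B_\lambda(d,d)$ would be positive, against Theorem 3.1. So they span a plane, on which each $B_\lambda$ has a positive eigenvalue. □

**Theorem 4.2** *Let $H$ be quasiconcave.*

*i) Every multiplier is fixed on $V$ if $c\le2$, and some multiplier is fixed on $V$ if $c\le4$.*

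*ii) Every multiplier is fixed on $D$ if $c=1$, and some multiplier is fixed on $D$ if $c\le2$.*

*iii) Every multiplier is fixed on $D$ if $s+m\le2$, and some multiplier is fixed on $D$ if $s+m\le4$.*

**Proof** i) The first claim is contained in Theorem 4.1. If $c\le4$ and no multiplier is fixed on $V$, take the plane $E\subseteq V$ given by Lemma 4.1. Lemma 3.2 and Theorem 3.2 ii) with $U=E$ give $c\ge5$, a contradiction.

ii) If $D\cap\Omega=\emptyset$, every multiplier is fixed on $D$. Otherwise take $d\in D$ and $\mu\in\Lambda$ with $B_\mu(d,d)>0$. The vectors $\lambda=\lambda_d$ and $\mu$ are independent elements of $L^\perp$, so $c\ge2$.

Let $c=2$. For small $y\in D$ we have $d+y\in D\cap\Omega$ and $B_\mu(d+y,d)>0$. Write $\lambda_{d+y}=\alpha\lambda+\beta\mu$. Then

$$0=B_{\lambda_{d+y}}(d+y,d)=\beta B_\mu(d+y,d),$$

so $\beta=0$. It follows that $B_\lambda(d+y,\cdot)=0$, whence $B_\lambda(y,\cdot)=0$. By homogeneity $\lambda$ is fixed on $D$.

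iii) If $D=V$, apply i). Otherwise $L\ne\{0\}$, and ii) covers every case except $p=4$, $\dim L=1$. In that case $c=3$, $V$ is a hyperplane and $D$ is a halfspace. If no multiplier is fixed on $D$, Lemma 4.1 with $Y=\mathbb R^n$ gives a plane $U$ on which the multipliers fail completely. By Lemma 3.2, Theorem 3.2 i) applies to $U$ and to any line $E\subseteq U\cap V$. It gives $c\ge4$, a contradiction. □

In the terminology of [7, 8], quasiconcavity of $H$ is thus a weak second order regularity condition whenever $s+m\le4$.

None of the six bounds in Theorem 4.2 can be raised. In the following examples $m=0$, $x_0=0$ and

$$F(y)\ge F(x)\ \Rightarrow\ y=x. \tag{4.1}$$

Consequently $F$ is quasiconcave and pseudoconcave, and $x_0$ is a Pareto point.

**Example 4.1** The map $F(x)=(x^2,x^3,-x^2-x^3)$ is injective and its components have sum zero, so (4.1) holds. Here $c=s=3$, and the multiplier $(1,0,0)$ is not fixed on $V=\mathbb R$.

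For $F(x)=(x,x^2-x^3,-x^2)$, the inequality $F(y)\ge F(x)$ gives $y\ge x$ and $y^3\le x^3$, so (4.1) holds again. Here $c=2$, and the multiplier $(0,1,0)$ is not fixed on $D=\mathbb R_+$.

**Example 4.2** Write $z=x_1+ix_2$, let $\omega=\exp(2\pi i/3)$, and put

$$q_j(z)=|z|^2+3\operatorname{Re}(\omega^jz^2),\qquad j=1,2,3.$$

These forms are a variant of the example of Arutyunov and Anitescu (see [5, Example 3.1]). Since $\big||w|^2-|z|^2\big|\le|w^2-z^2|$, we have

$$\min_j\,\big(q_j(w)-q_j(z)\big)\le-\tfrac12|w^2-z^2|. \tag{4.2}$$

Let $g=x_1^3+x_2^3$ and $F=(x_1,x_2,q_1-g,q_2-g,q_3-g)$. If $F(w)\ge F(z)$ and $w\ne z$, then $g(w)>g(z)$, which contradicts (4.2). So (4.1) holds. Here $c=3$ and $D=\mathbb R^2_+$. No multiplier is fixed on $D$, because $q_j(1)+q_j(i)=2$ for each $j$.

**Example 4.3** Now let $\omega=\exp(2\pi i/5)$ and

$$F_j(z)=|z|^2+3\operatorname{Re}(\omega^jz^2+\omega^{2j}z^3),\qquad j=1,\dots,5.$$

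For $\delta\in\mathbb R$ and $\alpha,\beta\in\mathbb C$ with $|\delta|\le|\alpha|$, we claim that

$$\delta+3\operatorname{Re}(\omega^j\alpha+\omega^{2j}\beta)\ge0\ \ \forall j\quad\Rightarrow\quad\alpha=\beta=0. \tag{4.3}$$

If $\alpha\ne0$, summing the inequalities with the nonnegative weights $1-\operatorname{Re}(\omega^j\alpha)/|\alpha|$ gives $5\delta-\frac{15}2|\alpha|\ge0$, which is false. Hence $\alpha=\delta=0$. The numbers $\operatorname{Re}(\omega^{2j}\beta)$ are then nonnegative with sum zero, so $\beta=0$.

Taking $\delta=|w|^2-|z|^2$, $\alpha=w^2-z^2$ and $\beta=w^3-z^3$, we obtain (4.1). Here $c=s=5$ and $V=\mathbb R^2$. No multiplier is fixed on $V$, because the Hessian of each $F_j$ at $0$ has trace 4.

**Remark 4.1** Examples of degree two do not exist. For quadratic $H$ and $d\in D$ we have $H(x_0+td)-H(x_0-td)=2tAd\ge0$, so quasiconcavity gives $D\cap\Omega=\emptyset$ by Lemma 3.1.

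**Remark 4.2** Pseudoconcavity cannot replace quasiconcavity in Theorem 4.2 i). The maps $(x^2,-x^2)$ and $(q_1,q_2,q_3)$ are pseudoconcave, since comparable values are equal. The first has $c=2$ and a multiplier which is not fixed on $V$. The second has $c=3$ and no multiplier fixed on $V$.

**Remark 4.3** In Example 4.2 we have $\dim L=n$. The condition $\dim L=n$ in [7, Theorem 6.2 iii)] should therefore be read as referring to directions in $V$, and not to all of $D(x_0)$.

## 5 The corank needed for complete failure

For $k\ge2$, consider all problems $P^*$ with quasiconcave $H$ and a local Pareto point $x_0$ at which the multipliers fail completely on a $k$-dimensional subspace of $V$. Let $\gamma(k)$ be the least corank among them, with $n,s,m$ unrestricted. No worse failure is possible, since by Theorem 3.1 the forms $B_\lambda$ cannot all be positive definite on such a subspace.

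**Theorem 5.1** *For every $k\ge2$ we have $\gamma(k)>2k-6\log_2k$. If $k$ is a power of two, then $\gamma(k)\ge2k+1$.*

**Proof** Let the multipliers fail completely on $E\subseteq V$, with $\dim E=k$. The second claim follows from Lemma 3.2 and Theorem 3.2 ii) with $U=E$.

By Lemma 3.2, the even map $d\mapsto\bar B(d,d)$ on $S(E)$ has injective differential. It induces an immersion of $\mathbb{RP}^{k-1}$ in $\mathbb R^{c-1}$. Put $l=\lfloor\log_2k\rfloor$ and $j=\lceil k/2\rceil-l$. If $j\le0$, the asserted bound is negative. Otherwise $j<2^l$, so $\nu(j)\le l$ and $2(j+\nu(j)-1)\le k-1$. Theorem 2.4 gives $c-1>4j-2\nu(j)\ge2k-6l$. □

For the upper bounds we reverse the proof of Theorem 3.2 and build a problem from a bilinear map and an odd map.

**Lemma 5.1** *Let $E,W$ be Euclidean spaces with $\dim E=k\ge2$, and let $b:E\times E\to W$ be symmetric and bilinear. Let $d\mapsto\ell_d\in W^*$ and $d\mapsto\psi(d)\in W$ be continuous on $S(E)$, with $\psi$ odd. Assume that, for every $d\in S(E)$:*

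*a) the form $\ell_d\circ b$ is positive semidefinite with kernel $\mathbb Rd$;*

*b) the map $(v,\sigma)\mapsto b(d,v)+\sigma\psi(d)$ is injective on $E\times\mathbb R$ and takes values in $\operatorname{Ker}\ell_d$.*

*Then there is an unconstrained problem with polynomial $F$ satisfying (4.1) on a convex neighbourhood $X$ of $x_0=0$, such that $c=\dim W$, $V=D=E$, and the multipliers fail completely on $E$. If $\psi$ is linear, $F$ can be taken cubic.*

**Proof** *The ordering cone.* Let $\Gamma$ be the convex hull of the functionals $\ell_d$; it is compact. By a), it lies in the open set of those $\ell\in W^*$ for which $\ell\circ b$ has at least $k-1$ positive eigenvalues. Choose a polytope $\Sigma$ in this open set with $\Gamma\subset\operatorname{int}\Sigma$, and put

$$K=\{w\in W:\ell(w)\ge0\ \ \forall\ell\in\Sigma\}.$$

This polyhedral cone has nonempty interior because $0\notin\Sigma$. Each $\ell_d$ is positive on $K\setminus\{0\}$ because $\ell_d\in\operatorname{int}\Sigma$. By b), $b(d,v)+\sigma\psi(d)\notin K$ whenever $(v,\sigma)\ne0$.

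By compactness, this property survives small uniform perturbations of $\psi$. Approximate $\psi$ by a polynomial map, take its odd part, and multiply the homogeneous terms by suitable powers of $\|d\|^2$. We obtain a homogeneous polynomial map $g$ of odd degree $N\ge3$ and a constant $\kappa>0$ such that

$$\operatorname{dist}\big(b(d,v)+\sigma g(d),K\big)\ge\kappa(\|v\|+|\sigma|)\qquad\forall d\in S(E),\ v\in E,\ \sigma\in\mathbb R. \tag{5.1}$$

If $\psi$ is linear, we take $g(z)=\|z\|^2\psi(z)$ and $N=3$.

*The problem.* Let $\Pi:\mathbb R^s\to W$ send the unit vectors to a finite system of nonzero generators of $K$. Then $\Pi$ is onto and $\Pi(\mathbb R^s_+)=K$. The subspace $Y=\operatorname{Ker}\Pi$ meets $\mathbb R^s_+$ only at $0$, since $\ell_d$ is positive on the generators. Let $J$ be a linear right inverse of $\Pi$, and define

$$h(z)=b(z,z)+g(z),\qquad F(z,y)=Jh(z)+y$$

on $X=\{(z,y)\in E\times Y:\|z\|<\epsilon\}$, where $0<\epsilon\le1$.

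At the origin $L=Y$, $c=\dim W$ and $V=D=E$. The multipliers are the functionals $\ell\circ\Pi$ with $\ell\ne0$ nonnegative on $K$. These $\ell$ are exactly the positive multiples of the points of $\Sigma$. The corresponding Hessians on $E$ are $2\ell\circ b$, so the multipliers fail completely.

*Verification of (4.1).* Take $x=(z,y)$ and $x'=(z',y')$ in $X$, and write $z=u-d$, $z'=u+d$. The constants in the following estimates do not depend on $\epsilon$. The polynomial $g(u+d)-g(u-d)$ is even in $u$ and odd in $d$, and it equals $2g(d)$ at $u=0$. Hence

$$h(z')-h(z)=4b(d,u)+2g(d)+O(\|d\|\,\|u\|^2).$$

Put $\Theta=\|d\|(\|u\|+\|d\|^{N-1})$. By (5.1) and homogeneity, $4b(d,u)+2g(d)$ has distance at least $2\kappa\Theta$ from $K$. For small $\epsilon$ we deduce

$$\operatorname{dist}\big(h(z')-h(z),K\big)\ge\kappa\Theta,\qquad \|h(z')-h(z)\|=O(\Theta).$$

Let $\delta=\operatorname{dist}(F(x')-F(x),\mathbb R^s_+)$. Applying $\Pi$, we find $\Theta=O(\delta)$. The second estimate then gives $\operatorname{dist}(y'-y,\mathbb R^s_+)=O(\delta)$. Since $Y\cap\mathbb R^s_+=\{0\}$, it follows that

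$$\Theta+\|y'-y\|=O(\delta). \tag{5.2}$$

In particular, $\delta=0$ implies $x'=x$. □

The bilinear map used below is built on the multiplication of complex polynomials, as in Hopf [12]. The functionals $\ell_f$ are modelled on the classical pairing of a quadratic differential with its Teichmüller Beltrami coefficient.

**Theorem 5.2** *i) For every $k\ge2$ there is an unconstrained cubic problem, satisfying (4.1) near $x_0$, with $c=2k+1$, $\dim V=k$ and complete failure on $V$. Hence $\gamma(k)\le2k+1$.*

*ii) If $k$ is even and is not a power of two, then $\gamma(k)\le2k$.*

**Proof** Let $u_1,u_2,\dots$ be the polynomials $1,i,t,it,t^2,it^2,\dots$ in a complex variable $t$, and let $E_j$ be the real span of the first $j$ of them. Integrals are taken over the unit disc with respect to area. For polynomials $v,w,\phi$ and $f\ne0$, and for $\tau\in\mathbb R$, put

$$b(v,w)=\Big(vw,\ \int\operatorname{Re}(v\bar w)\Big),\qquad \ell_f(\phi,\tau)=\tau-\operatorname{Re}\int\phi\,\frac{\bar f}{f}.$$

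Here the bar denotes complex conjugation. By dominated convergence, $\ell_f$ is continuous in $f\in S(E_k)$. Direct computation gives

$$\ell_f(b(f,v))=0,\qquad \ell_f(b(v,v))=2\int|f|^2\Big(\operatorname{Im}\frac vf\Big)^2. \tag{5.3}$$

The last integral vanishes exactly when the rational function $v/f$ is real on the disc, that is, when it is a real constant. Thus a) of Lemma 5.1 holds for $E=E_k$.

i) The product of an element of $E_k$ and an element of $E_{k+1}$ has degree at most $k-1$, so it belongs to $E_{2k}$. Take $W=E_{2k}\times\mathbb R$ and the linear map $\psi(f)=b(f,u_{k+1})$. Then

$$b(f,v)+\sigma\psi(f)=b(f,v+\sigma u_{k+1}).$$

Condition b) follows from (5.3) and from the injectivity of multiplication by $f$. Lemma 5.1 gives the required problem.

ii) For even $k$, products of elements of $E_k$ lie in $E_{2k-2}$. Take $W=E_{2k-1}\times\mathbb R$, of dimension $2k$. It suffices to find a continuous odd map $\phi:S(E_k)\to E_{2k-1}$ with $\phi(f)\notin fE_k$. Indeed,

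$$\psi(f)=\Big(\phi(f),\ \operatorname{Re}\int\phi(f)\frac{\bar f}f\Big)$$

is then odd and satisfies b).

Continuous odd maps $S(E_k)\to E_{2k-1}$ are the sections of the sum of $2k-1$ copies of the nontrivial line bundle over $\mathbb{RP}^{k-1}$. The sections $f\mapsto fu_j$, $1\le j\le k$, are pointwise independent. Their orthogonal complement $\xi$ has rank $k-1$ and total Stiefel–Whitney class $(1+a)^{2k-1}$, where $a$ generates $H^1(\mathbb{RP}^{k-1};\mathbb Z_2)$. We need a nowhere zero section of $\xi$.

The rank of $\xi$ equals the dimension of the base. The only obstruction is therefore the primary one, which lies in $H^{k-1}(\mathbb{RP}^{k-1};\tilde{\mathbb Z})$, with coefficients twisted by $w_1(\xi)$. Its reduction modulo 2 is $w_{k-1}(\xi)$ [15, §12].

Here $w_1(\xi)=a\ne0$, while the base is orientable because $k$ is even. By Poincaré duality the obstruction group is $H_0(\mathbb{RP}^{k-1};\tilde{\mathbb Z})=\mathbb Z_2$, and reduction modulo 2 is an isomorphism. Finally,

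$$w_{k-1}(\xi)=\binom{2k-1}{k-1}a^{k-1}=0$$

by (2.2). The section exists, and Lemma 5.1 applies. □

Theorems 5.1 and 5.2 together give the following result.

**Corollary 5.1** *For all $k\ge2$ we have $2k-6\log_2k<\gamma(k)\le2k+1$. For even $k$, the equality $\gamma(k)=2k+1$ holds if and only if $k$ is a power of two.*

For instance $\gamma(2)=5$, $\gamma(4)=9$ and $\gamma(8)=17$, whereas $\gamma(6)\le12$.

**Remark 5.1** At corank 5, no bounded number of multipliers can replace the fixed one. Given $r$ elements of the set $\Gamma$ in Lemma 5.1, their forms are all positive at any vector outside $r$ lines. By compactness, any $r$ elements of $\Sigma$ also have a common positive direction, provided $\Sigma$ is close enough to $\Gamma$. With $k=2$ we get a cubic quasiconcave problem with $c=5$, and with $s$ depending on $r$, in which any $r$ multipliers have the wrong sign along some common direction of $V$.

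**Remark 5.2** Without concavity, bounds of the order of the corank on the number of eigenvalues of the wrong sign are due to Arutyunov [2]. For quasiconcave $H$ and $c\ge3$, Theorem 4.1 gives a multiplier with at most $c-3$ positive eigenvalues on $V$. By Theorem 5.2, for odd $c\ge5$ this bound cannot be lowered below $(c-3)/2$. We have not determined the best bound between these two values.

## 6 Examples in which almost every point is dominated

Under (4.1) every point is a Pareto point, and the implications of Definition 2.1 hold trivially. The failure of the multipliers does not depend on this feature.

**Theorem 6.1** *Let $F$ be a map constructed in Lemma 5.1, with $x=(z,y)$, and put*

$$\tilde F(x,\tau)=F(x)-\|z\|^{2N}\tau^2e,\qquad x\in X,\quad|\tau|<1.$$

*For small $\epsilon$, the map $\tilde F$ is quasiconcave and pseudoconcave, and every point with $z\ne0$ and $\tau\ne0$ is strictly dominated. The origin is a Pareto point with the same corank as for $F$, and the multipliers fail completely on $E$.*

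**Proof** Suppose that $\tilde F(x',\tau')\ge\tilde F(x,\tau)$ at two distinct points. Put $R=\max\{\|z\|,\|z'\|\}$ and $\theta=|\tau'-\tau|$. If $R=0$, then $x'=x$ by (4.1), and $\tilde F$ is constant on the segment joining the two points.

Let $R>0$. In the notation of Lemma 5.1, $R\le\|u\|+\|d\|$, so (5.2) gives $R^{N-1}\|x'-x\|=O(\delta)$. The assumed inequality gives

$$\delta=O\big(R^{2N}\theta+R^{2N-1}\|x'-x\|\big).$$

For small $\epsilon$ we deduce $\|x'-x\|=O(R^{N+1}\theta)$. Hence $\theta>0$, and the $z$-component has norm at least $R/2$ along the segment. Since $F''$ is bounded on $X$, the second derivative of each component of $\tilde F$ along the segment is at most

$$-2(R/2)^{2N}\theta^2+O(R^{2N+2}\theta^2),$$

which is negative for small $\epsilon$. Each component is thus strictly concave on the segment, and its final value is at least its initial one. Both implications of Definition 2.1 follow.

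If $z\neq0$ and $\tau\ne0$, then $\tilde F(x,0)>\tilde F(x,\tau)$. If $\tilde F(x,\tau)\ge\tilde F(0,0)$, then $F(x)\ge F(0)$, so $x=0$ and the two values coincide. The origin is therefore a Pareto point. The added term has vanishing first and second derivatives there, so $L$, the multipliers and their Hessians on $E$ are unchanged. □

**Remark 6.1** By (4.3), Example 4.3 satisfies (5.1) with $K=\mathbb R^5_+$ and $N=3$, and hence (5.2) with $Y=\{0\}$. The proof above applies to it. Near the origin of $\mathbb C\times\mathbb R$, the five objectives

$$|z|^2+3\operatorname{Re}(\omega^jz^2+\omega^{2j}z^3)-|z|^6\tau^2,\qquad \omega=\exp(2\pi i/5),\quad j=1,\dots,5,$$

form a quasiconcave and pseudoconcave map with a nowhere dense Pareto set. The origin is a Pareto point with no fixed multiplier. By Theorem 4.2 iii), no such example exists with four objectives.
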